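\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\H{{\cal H}}
\def\G{{\cal G}}
\def\I{{\cal I}^\alpha}
\def\D{{\cal D}}
\def\J{{\cal J}}
\def\K{{\cal K}}
\def\Q{{\cal Q}}
\def\dH{\,d{\rm H}^1}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\meas{\mathop{\rm meas}}
\def\dist{\mathop{\rm dist}\nolimits}
\def\div{\mathop{\rm div}}
\def\v{\vskip 1em}
\def\bel{\begin{equation}\label}
\def\eeq{\end{equation}}
\def\endproof{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf A Phase Transition for the Optimal Size of Tree Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
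We consider the unconstrained variational problem for tree roots of
Bressan, Palladino and Sun. A measure on a half space of $\R^d$ is chosen to maximize the
harvest of nutrients, minus $c$ times a ramified transportation cost with exponent $\alpha$.
Optimal roots of finite size were known to exist for $\alpha>1-1/d$.

Here we treat all exponents $0<\alpha<1$. If $d-2<1/(1-\alpha)<d$, there is a threshold
$c_*>0$: optimal roots of finite size exist for $c>c_*$, while the payoff is unbounded for $c<c_*$.
For all other exponents, they exist for every $c>0$.
When $1-\frac1{d-1}<\alpha<1-\frac1d$, the optimal size tends to infinity as $c\downarrow c_*$,
at a rate between two explicit powers of $c-c_*$.
At the borderline exponent $\alpha=1-1/d$, which in dimension three is Murray's law,
the radius of an optimal root system is $\exp\{(\Lambda+o(1))/c\}$ as $c\to 0$.
The constant $\Lambda$ is identified, and a single asymptotic formula
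describes the size on both sides of this exponent.
\end{abstract}

\section{Introduction}
\label{s:1}

In \cite{BSu}, Bressan and Sun proposed to describe the roots of a tree as the solution of a variational problem.
The unknown is a positive measure $\mu$ on a half space of $\R^d$, the distribution of root hair cells.
It should maximize
$$\H(u,\mu)-c\,\I(\mu).$$
Here $u$ is the density of nutrients, which solves a reaction-diffusion equation, $\H$ is the amount of
nutrients absorbed, and $\I(\mu)$ is the cost of the cheapest network joining $\mu$ with the base of the trunk.
In this network, a pipe of length $\ell$ carrying a flux $m$ costs $m^\alpha\ell$.

In \cite{BSu} the total mass of $\mu$ was prescribed. Bressan, Palladino and Sun \cite{BPS} dropped this constraint,
and asked whether the model by itself selects a finite {\it size}. They proved that it does when
\bel{beta}\beta~\doteq~1-(1-\alpha)d\eeq
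is positive, and they bounded the radius $R(\mu)$ of an optimal root system by $Cc^{-1/\beta}$.
The underlying reason is a comparison of two powers: roots filling a region of radius $R$ harvest about $R^d$,
and cost about $R^{d+\beta}$.

For $\beta\le 0$ this comparison gives no bound. The problem remains meaningful,
because diffusion allows a measure of low dimension to drain an entire volume.
Moreover, the two classical values of $\alpha$ both give $\beta=0$.
They are $\alpha=2/3$ in dimension three, corresponding to Murray's law for vascular networks \cite{Mu},
and $\alpha=1/2$ in the plane, used for river basins \cite{RR}.

The present paper shows that $\beta=0$ is the onset of a phase transition. There are three main results.
\begin{itemize}
\item {\it A threshold for finite size} (Theorem~\ref{t:1}). There is a number $c_*\ge0$ such that optimal roots exist
and have bounded support if $c>c_*$, while the payoff is unbounded if $c<c_*$.
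One has $c_*>0$ exactly when $d-2<\frac1{1-\alpha}<d$.

\item {\it The size near the borderline exponent} (Theorem~\ref{t:2}). As $c$ and $\beta$ tend to zero,
with $c_*/c$ bounded away from $1$, every optimal measure satisfies
\bel{law}R(\mu)~=~\Big(1+\bigl(\Lambda+o(1)\bigr)\frac\beta c\Big)^{1/\beta}.\eeq
For $\beta=0$ this means $R(\mu)=\exp\{(\Lambda+o(1))/c\}$. For $\beta<0$ the threshold is $c_*=(\Lambda+o(1))|\beta|$.
The constant $\Lambda$ is the quotient of an explicit constant determined by the soil and a
transportation constant which depends only on $d$. In addition, the nutrient density seen by the roots
converges to an explicit value.

\item {\it Blow-up at the threshold} (Theorem~\ref{t:3}). If $1-\frac1{d-1}<\alpha<1-\frac1d$, then no optimal solution
exists for $c=c_*$. As $c\downarrow c_*$ one has
$$C^{-1}(c-c_*)^{-1/|\beta|}~\le~R(\mu)~\le~C\,(c-c_*)^{-(2-\alpha)/|\beta|}.$$
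\end{itemize}
In the plane, these results decide the existence of optimal roots for all $0<\alpha<1$ and $c>0$.
For $d\geq 3$, the only case left undecided is $c=c_*>0$ with $\alpha\le 1-\frac1{d-1}$.
We do not determine the exact blow-up exponent.

The proofs have to overcome two difficulties.
\begin{itemize}
\item[(i)] When $\beta$ is near zero, all length scales contribute comparable amounts to the cost.
To obtain the exact constant in (\ref{law}), these contributions must be added up with no loss.
However, the cost is only subadditive, and nothing is known in advance about the regularity of $\mu$.
We show that the particles flowing through a given pipe have, on average, comparable distances left to travel.
Different scales thus use almost disjoint pipes.

\item[(ii)] At $c=c_*$, harvest and cost of an efficient large root system cancel to leading order, and the value of $c_*$ is
not explicit. Hence no explicit competitor can detect the next order. We compare the problem with itself instead.
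Cutting a large root system into many small ones yields the lower bound on the size.
Joining many copies of a single root system yields the upper bound.
\end{itemize}

Section~\ref{s:2} collects the definitions and the basic properties of the two functionals.
Section~\ref{s:3} contains the estimate described in (i). The three theorems are proved in
Sections~\ref{s:4}, \ref{s:5} and \ref{s:6}. In Section~\ref{s:7} we deduce how the size depends on the diffusion coefficient.

Ramified transport of general measures goes back to \cite{MMS, X}; our reference is the book \cite{BCM}.
We use the dyadic construction of Xia \cite{X} and the landscape function of Santambrogio \cite{S}.
The role of $1/(1-\alpha)$ as a critical dimension was established in \cite{DS}.
Relations between flux and length of branches, for Ahlfors regular measures, appear in \cite{BrS}.
For planar discrete networks, the order of magnitude of the cost and the special role of $\alpha=1/2$ were
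studied in \cite{A, CFMB}.
Cutting a network along the faces of cubes is a standard tool for subadditive Euclidean functionals \cite{Y}.
For $\beta>0$, sharp asymptotics for ramified quantization were obtained in \cite{PP},
and a related shape optimization problem was studied in \cite{PSX}.
The harvest functional comes from \cite{BCS}. Necessary conditions for optimal roots in a bounded domain,
for $\alpha>1-\frac1{d-1}$, were derived in \cite{BGS}, and numerical approximations in \cite{BVZ}.
To our knowledge, the optimal size has not been studied before for $\beta\le0$.

\section{The basic functionals}
\label{s:2}

Throughout the paper $d\ge2$ and $0<\alpha<1$. We set
$$\alpha^*\doteq1-\frac1{d-1}\,,\qquad \alpha_0\doteq1-\frac1d\,,\qquad
\Omega\doteq\{x\in\R^d\,;~x_d<0\},\qquad \Omega_0\doteq\overline\Omega\setminus\{0\}.$$
All measures are positive. A measure on $\Omega_0$ is finite on compact subsets of $\Omega_0$, but it may have infinite
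mass near the origin. We call a measure {\it bounded} if it has finite mass and bounded support.
We write $|\mu|$ for the total mass, $\check\mu$ for the mirror image of $\mu$ across $\partial\Omega$,
and $B_r$ for the open ball of radius $r$ centered at the origin. The size of $\mu$ is
$$R(\mu)~\doteq~\inf\bigl\{r>0\,;~\mu(\R^d\setminus B_r)=0\bigr\}.$$
The letters $C$ and $a$ denote large and small positive constants depending only on $d,\alpha$, and the function $f$ below.
They may change from line to line.

\subsection{Harvest functionals}

As in \cite{BPS}, the production of nutrients is described by a function $f$ with the following properties.
\begin{itemize}
\item[{\bf (A1)}] $f\in C^2([0,M])$, \ $f\ge0$, \ $f(M)=0$, \ and \ $f''<0$.
\end{itemize}
Let $\mu$ be a measure on $\Omega_0$ which vanishes on sets of zero capacity. Consider the problem
\bel{pde}\Delta u+f(u)-u\mu=0\quad\hbox{in }\Omega,\qquad\qquad u_{x_d}=0\quad\hbox{on }\partial\Omega.\eeq
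A solution is a function $u\in H^1_{loc}(\overline\Omega)$ with values in $[0,M]$, such that
$\int_\Omega(f(u)\vp-\nabla u\cdot\nabla\vp)\,dx=\int u\vp\,d\mu$ for all $\vp\in C^\infty_c(\R^d)$.
Its harvest is $\H(u,\mu)\doteq\int u\,d\mu$.

It will be easier to work with subsolutions on the whole space.

\begin{definition}
A function $u:\R^d\to[0,M]$ and a Radon measure $\nu$ form an {\bf admissible pair} for a measure $\mu$ if
\bel{adm}\Delta u+f(u)~\ge~\nu\quad\hbox{in the sense of distributions on }\R^d,\qquad\qquad \nu~\le~u\mu.\eeq
We call $\G(\mu)$ the supremum of $|\nu|$ over all admissible pairs. For a measure on $\overline\Omega$ we set
$\H(\mu)\doteq\frac12\G(\mu+\check\mu)$.
\end{definition}

By (\ref{adm}), the function $u+C|x|^2$ is subharmonic and locally bounded. We always use its upper semicontinuous
representative. Then every point is a Lebesgue point of $u$, one has $u\in H^1_{loc}$, and the measure $\Delta u+f(u)$
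vanishes on sets of zero capacity. For these facts from potential theory we refer to \cite{AG}.

If $(u,\nu)$ is admissible for $\mu_1+\mu_2$, then $\nu=\nu_1+\nu_2$ with $(u,\nu_i)$ admissible for $\mu_i$.
Hence $\G$ and $\H$ are monotone and subadditive, and $\H\le\G$. Moreover, $\H(\mu)$ is the supremum of the values of $\H$ on
the restrictions of $\mu$ to the shells $\{1/n<|x|<n\}$.
If $Q$ is a cube of side $\ell$, testing (\ref{adm}) with a cutoff function gives
\bel{loc}\G(\mu)~\le~M|\mu|,\qquad\qquad \G(\mu|_Q)~\le~C(\ell^{d-2}+\ell^d).\eeq

\begin{lemma}\label{l:eq}
Every solution of (\ref{pde}) satisfies $\H(u,\mu)\le\H(\mu)$. Conversely, let $\mu$ be any measure on $\Omega_0$, and
let $(u,\nu)$ be admissible for $\mu+\check\mu$. Then there exist a measure $\lambda\le\mu$ and a corresponding solution
$\tilde u$ of (\ref{pde}) such that $\H(\tilde u,\lambda)\ge|\nu|/2$.
\end{lemma}

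{\bf Proof.} The first statement follows by even reflection. For the second, we can assume that $(u,\nu)$ is even,
because $f$ is concave. Then $u^{-1}\nu=\lambda+\check\lambda$ for some $\lambda\le\mu$ which vanishes on sets of zero capacity.
Let $u_n$ be the largest solution in $B_n$, with values in $[0,M]$ and boundary value $M$, of the equation in (\ref{pde})
for the restriction of $\lambda+\check\lambda$ to $\{|x|>1/n\}$. It is obtained by the usual monotone iteration
from the supersolution $M$; see \cite{BCS, BSu}. By comparison, $u\le u_{n+1}\le u_n$ on $B_n$.
The limit $\tilde u\ge u$ is even. By dominated convergence, the positive measure $\Delta\tilde u+f(\tilde u)$ equals
$\tilde u(\lambda+\check\lambda)$ outside the origin. It has no atom at the origin, since points have zero capacity.
\endproof

The next lemma shows that the competition between different root systems decays exponentially with their distance.

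\begin{lemma}\label{l:glue}
There exists $\ve_0>0$, depending only on $d$ and $f$, with the following property.
Let $U_1,\ldots,U_n\subseteq\Omega$ be disjoint open sets, and $\delta_i(x)\doteq\dist(x,\R^d\setminus U_i)$.
Let $(u_i,\nu_i)$ be admissible for bounded measures $\mu_i$ on $\Omega_0$. Then
\bel{glue}\H\Big(\sum_i\mu_i\Big)~\ge~\sum_i\int\bigl(1-2e^{-\ve_0\delta_i}\bigr)\,d\nu_i\,.\eeq
\end{lemma}

{\bf Proof.} {\bf 1.} We add to the family the mirror images of all sets, measures and pairs.
It is then enough to prove (\ref{glue}) for the enlarged family, with $\G$ in place of $\H$.
Let $\vp_i$ be the convolution of $1-e^{-\ve_0\delta_i}$ with a fixed mollifier supported in $B_1$.
Then $s\doteq1-\sum_i\vp_i$ is the mollification of $e^{-\ve_0\delta}$, where $\delta=\sum_i\delta_i$ is 1-Lipschitz.
For small $\ve_0$ this gives
$$\vp_i~\ge~1-2e^{-\ve_0\delta_i},\qquad\qquad\sum_i\bigl(|\nabla\vp_i|+|\Delta\vp_i|\bigr)~\le~C\ve_0\,s.$$

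{\bf 2.} Consider the convex combination $v\doteq\sum_i\vp_iu_i+sM/2$. The concavity of $f$ and the identity
$\Delta(\vp u)=\vp\Delta u+2\div(u\nabla\vp)-u\Delta\vp$ yield
$$\Delta v+f(v)~\ge~\sum_i\vp_i\nu_i+\bigl(f(M/2)-C\ve_0\bigr)s+\div F,\qquad\qquad |F|\le C\ve_0s.$$
Let $\K$ be the fundamental solution of $1-\Delta$, and set $z\doteq\K*\div F$. Since $e^{|x|/2}|\nabla\K(x)|$ is
integrable and $|\nabla\ln s|\le1/2$, the function $z$ is continuous and $|z|\le C\ve_0s$.
Moreover $\Delta z=z-\div F$. Recall that $f(M/2)>0$. If $\ve_0$ is small, the function $u\doteq v+z$ therefore satisfies
$$\sum_i\vp_iu_i~\le~u~\le~M,\qquad\qquad\Delta u+f(u)~\ge~\sum_i\vp_i\nu_i\,.$$
Hence $(u,\sum_i\vp_i\nu_i)$ is admissible for $\sum_i\mu_i$.
\endproof

\subsection{Irrigation plans}

Let $\lambda,\mu$ be bounded measures with equal mass, and let $\Theta=[0,|\mu|]$ be the set of particles.
A plan from $\lambda$ to $\mu$ is a measurable family of paths $t\mapsto\chi(\theta,t)$, $0\le t\le T(\theta)$,
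parameterized by arc length, whose initial and terminal points are distributed according to $\lambda$ and $\mu$.
The {\it flux} $m(x)$ is the measure of the set of particles which visit $x$. The cost of the plan is
$$\int_\Theta\int_0^{T(\theta)}m\bigl(\chi(\theta,t)\bigr)^{\alpha-1}\,dt\,d\theta.$$
Call $\D(\lambda,\mu)$ the infimum of the costs. We write $\I_p(\mu)\doteq\D(|\mu|\delta_p,\mu)$ and $\I\doteq\I_0$.
For a general measure on $\Omega_0$, the cost $\I(\mu)$ is the supremum of the costs of its restrictions to the shells
$\{1/n<|x|<n\}$.

We use the following standard facts \cite{BCM}.
\begin{itemize}
\item The cost $\D$ is symmetric and subadditive, and satisfies the triangle inequality. It is homogeneous of degree $\alpha$ in the mass
and of degree one in space. The cost $\I$ is monotone. It is weakly lower semicontinuous on measures with uniformly bounded
mass and support.
\item If the infimum is finite, it is attained by a plan with injective paths. These run in the rectifiable set $\{m>0\}$,
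and the cost equals $\int m^\alpha\dH$, where ${\rm H}^1$ is one-dimensional Hausdorff measure.
The same formula gives the cost of any family of subarcs, in terms of its own flux.
\item An optimal plan from a single point has the {\it single path property}: after discarding a null set of particles,
any two paths through a point $x$ coincide up to that point.
\end{itemize}
Consider an optimal plan for $I=\I(\mu)$. All particles which visit $x$ do so at the same time $t(x)$, and $m$
is nonincreasing along each path. The landscape function $Z(x)$ is the integral of $m^{\alpha-1}$ along the path from $0$ to $x$.
We denote by $Z_\theta$ its value at the end of the path of $\theta$. Suppose that a fraction $g(\theta)\in[0,1]$ of each particle
is removed, leaving a measure $\tilde\mu$. By the concavity of $m^\alpha$, as in \cite{S},
\bel{first}\I(\tilde\mu)~\le~I-\alpha\int_\Theta g(\theta)Z_\theta\,d\theta.\eeq
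We also have
\bel{tail}\mu(\R^d\setminus B_r)~\le~(I/r)^{1/\alpha},\qquad\qquad Z_\theta~\ge~\alpha\,T(\theta)^{1/\alpha}I^{1-1/\alpha}.\eeq
The first bound is proved in \cite[Section 2]{BPS}. The second follows by integration from $t(x)\,m(x)^\alpha\le I$.

Next we recall the dyadic construction \cite{X}. Let $\lambda$ be concentrated on a cube with center $p$ and side $\ell$.
Assume that it charges at most $n_j$ dyadic subcubes of side $2^{-j}\ell$. Moving the mass from the center of each cube to the
centers of its children, one obtains
\bel{dyad}\I_p(\lambda)~\le~C|\lambda|^\alpha\ell\sum_{j\ge1}2^{-j}n_j^{1-\alpha}.\eeq
If $\lambda$ is concentrated on the centers of the cubes of generation $n$, the sum stops at $j=n$.
In particular, let $\lambda$ be concentrated on a $(d-1)$-dimensional cube of side $\ell$, lying within distance $\ell$ of a point $p$. Then
\bel{face}\I_p(\lambda)~\le~C|\lambda|^\alpha\ell\qquad\hbox{provided that }\alpha>\alpha^*.\eeq

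\subsection{The optimization problem}

The problem posed in \cite{BPS} is the following.
\begin{itemize}
\item[{\bf (OPR)}] {\it Given $c>0$, maximize $\H(u,\mu)-c\,\I(\mu)$ among all measures $\mu$ on $\Omega_0$ with finite cost
and all solutions $u$ of (\ref{pde}).}
\end{itemize}
By (\ref{loc}) and (\ref{tail}), a measure with finite cost has finite harvest. For such measures define
\bel{Pc}\J_c(\mu)\doteq\H(\mu)-c\,\I(\mu),\qquad P(c)\doteq\sup_\mu\J_c(\mu),\qquad c_*\doteq\inf\{c>0\,;~P(c)<+\infty\}.\eeq
The supremum can be restricted to bounded measures. By Lemma~\ref{l:eq}, $P(c)$ is also the supremum in (OPR).
If $(u,\mu)$ is optimal for (OPR), then $\J_c(\mu)=P(c)$ and
\bel{pos}c\,\I(\mu)~\le~\H(\mu)~=~\H(u,\mu).\eeq

\section{Separation of scales in an irrigation plan}
\label{s:3}

In this section $\mu$ is a bounded measure with $I\doteq\I(\mu)<+\infty$, and $\chi$ is an optimal plan.
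All constants are uniform for $\alpha$ in compact subsets of $]0,1[\,$.
A particle at $x$ has {\it remaining length} $\tau=T(\theta)-t(x)$.
Let $m_r(x)$ be the measure of the set of particles which visit $x$ with $\tau<r$. Define
\bel{er}e(r)~\doteq~\int\min\{m_{2r},\ m-m_r\}^\alpha\dH.\eeq

\begin{lemma}\label{l:e}
One has $\displaystyle\int_0^{+\infty}e(r)\,\frac{dr}r~\le~C\,I$.
\end{lemma}

{\bf Proof.} {\bf 1.} At a point with $m(x)>0$, pick two independent random particles among those which visit $x$.
Call $\tau,\tau'$ their remaining lengths, and let $p_\ve(x)$ be the probability that $\tau<\ve\tau'$. We claim that
\bel{pe}\int m^\alpha p_\ve\dH~\le~\frac{2\ve}{1-\alpha}\,I\qquad\hbox{for }0<\ve\le1/2.\eeq
Fix a particle $\theta$, and write $T=T(\theta)$ and $\phi(t)=m(\chi(\theta,t))$.
Every particle which visits $\chi(\theta,t+h)$ also visits $\chi(\theta,t)$, with remaining length at least $h$.
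Hence $m_h(\chi(\theta,t))\le\phi(t)-\phi(t+h)$. Since $\phi$ is nonincreasing,
$$(1-\alpha)\,\phi(t)^{\alpha-2}\,m_h(\chi(\theta,t))~\le~\phi(t+h)^{\alpha-1}-\phi(t)^{\alpha-1}.$$
Take $h=\ve(T-t)$ and integrate over $t\in[0,T]$. The right hand side gives at most $Z_\theta/(1-\ve)-Z_\theta\le2\ve Z_\theta$.
Now integrate over $\theta$. By Fubini's theorem the left hand side becomes $(1-\alpha)\int m^\alpha p_\ve\dH$,
while $\int Z_\theta\,d\theta=I$. This proves (\ref{pe}).
\v
{\bf 2.} Let $\rho(x)$ be the smallest median of $\tau$. It is positive, except possibly at the atoms of $\mu$. For $s>0$ set
$$q_s(x)~\doteq~\frac{\min\{m_{2r}(x),\ m(x)-m_r(x)\}}{m(x)}\,,\qquad\hbox{where }r=s\rho(x).$$
For $s\le1/4$, the event $\{\tau<2r,\ \tau'\ge\rho\}$ shows that $q_s\le2p_{2s}$.
For $s\ge4$, the event $\{\tau\le\rho,\ \tau'\ge r\}$ shows that $q_s\le2p_{2/s}$. In all cases $q_s\le1$.
By (\ref{pe}) and H\"older's inequality,
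$$\int m^\alpha q_s^\alpha\dH~\le~C\min\{s,1/s\}^\alpha\,I.$$
The lemma follows by integrating with respect to $ds/s$.
\endproof

Let $\Q_r$ be the family of cubes $r(k+[0,1[^d)$, $k\in\Z^d$, and let $x_Q$ be the center of $Q$. Set
$$\mu^{[r]}~\doteq~\sum_{Q\in\Q_r}\mu(Q)\,\delta_{x_Q}\,,\qquad\qquad W(r)~\doteq~r\sum_{Q\in\Q_r}\mu(Q)^\alpha.$$

\begin{lemma}\label{l:sep}
If $\mu(B_{2r})=0$, then $W(r)\le Ce(r)$.
If $r_j\ge2r_{j-1}>0$ for $j=1,\ldots,J$, and $\mu(B_{2r_J})=0$, then
\bel{sep}\sum_{j=1}^J\D\bigl(\mu^{[r_j]},\mu^{[r_{j-1}]}\bigr)~\le~I+C\sum_{j=0}^Je(r_j).\eeq
\end{lemma}

{\bf Proof.} {\bf 1.} Assume $\mu(B_{2r})=0$ and let $0\le s<r$.
Stop each particle at the unique time $\sigma(\theta)\in s+r\Z$ such that $r\le T(\theta)-\sigma(\theta)<2r$.
At a given time, only countably many points have positive flux. Hence the stopped particles form an atomic measure $\lambda$.
Its mass at a point with $t(x)\in s+r\Z$ is $b(x)\doteq m_{2r}(x)-m_r(x)$. Therefore
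$$\int_0^r\sum_x\lambda(\{x\})^\alpha\,ds~=~\int_\Theta\int_{T(\theta)-2r}^{T(\theta)-r}b(\chi(\theta,t))^{\alpha-1}\,dt\,d\theta
~=~\int b^\alpha\dH~\le~e(r).$$
Choose $s$ so that $r\sum_x\lambda(\{x\})^\alpha\le e(r)$. The particles in one atom end within distance $2r$, hence in at most $5^d$ cubes of $\Q_r$.
Split each atom accordingly, and send each piece along a segment to the center of its cube. This gives
\bel{stop}W(r)~\le~Ce(r),\qquad\qquad\D(\lambda,\mu^{[r]})~\le~Ce(r).\eeq

{\bf 2.} For each $r=r_j$, step {\bf 1} provides a stopping time $\sigma_j$ and a measure $\lambda_j$, with $\sigma_j\le\sigma_{j-1}$.
The arcs between these two times form a plan from $\lambda_j$ to $\lambda_{j-1}$. Call $n_j$ its flux.
On these arcs the remaining length lies in $[r_{j-1},2r_j[\,$. Hence
$$n_j~\le~m_{2r_j}\,,\qquad\qquad n_j~\le~m-m_{r_{j-1}}\,.$$
At a given point, let $n_k$ be the largest of the $n_j$.
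If $j<k$, then $n_j\le n_k\le m-m_{r_j}$. If $j>k$, then $n_j\le n_k\le m_{2r_{j-1}}$. It follows that
$$\sum_{j=1}^Jn_j^\alpha~\le~m^\alpha+2\sum_{j=0}^J\min\{m_{2r_j},\ m-m_{r_j}\}^\alpha.$$
Integrating, and using (\ref{stop}) with the triangle inequality, we obtain (\ref{sep}).
\endproof

\section{A threshold for the existence of optimal roots}
\label{s:4}

\begin{theorem}\label{t:1}
Let $d\ge2$, $0<\alpha<1$, and let $f$ satisfy (A1). Then the number $c_*$ in (\ref{Pc}) is finite.
It is strictly positive if and only if
\bel{range}d-2~<~\frac1{1-\alpha}~<~d.\eeq
If $c>c_*$, then (OPR) has an optimal solution, and every optimal measure has bounded support.
If $0<c<c_*$, then the payoff is unbounded and no optimal solution exists.
\end{theorem}

The proof relies on four lemmas. The first one bounds the harvest in terms of the cost.

\begin{lemma}\label{l:up}
One has $c_*<+\infty$. If (\ref{range}) fails, then $c_*=0$.
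\end{lemma}

{\bf Proof.} Let $R\ge2$, and let $\mu$ be bounded with $\mu(B_{2R})=0$. For $r\ge1$, (\ref{loc}) gives
$$\G(\mu)~\le~C\sum_{Q\in\Q_r}\min\{\mu(Q),r^d\}~\le~Cr^{-\beta}W(r).$$
By Lemmas~\ref{l:e} and \ref{l:sep}, $\G(\mu)\int_1^Rr^{\beta-1}dr\le C\I(\mu)$. For an arbitrary measure it follows that
$$\H(\mu)~\le~CR^d+C\Big(\int_1^Rr^{\beta-1}dr\Big)^{-1}\I(\mu).$$
Thus $c_*<+\infty$. If $\beta\ge0$, letting $R\to+\infty$ we find $c_*=0$.

Next, assume $(1-\alpha)(d-2)\ge1$. Let $\mu$ be bounded, with finite cost, and zero near the origin. For $r\le1$ we have
$\G(\mu)\le C\sum_{Q\in\Q_r}\min\{\mu(Q),r^{d-2}\}\le CW(r)$. The same lemmas give $\liminf_{r\to0}W(r)=0$.
Hence every measure with finite cost has zero harvest, and $c_*=0$.
\endproof

The following compactness property is a version of the one used in \cite{BSu, BPS}.

\begin{lemma}\label{l:comp}
Let $\mu_k$ be measures on $\Omega_0$ with uniformly bounded supports and costs. Along a subsequence, they converge weakly on
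$\R^d\setminus\{0\}$ to a measure $\mu$ with $\I(\mu)\le\liminf\I(\mu_k)$. Moreover, $\mu+\check\mu$ has an admissible pair with
$|\nu|/2\ge\limsup\H(\mu_k)$.
\end{lemma}

{\bf Proof.} The weak limit exists by (\ref{tail}). Lower semicontinuity of the cost can be applied to the restrictions to
$\{|x|>r\}$, whenever $\mu(\partial B_r)=0$. This yields the bound on $\I(\mu)$.

Take admissible pairs $(u_k,\nu_k)$ for $\mu_k+\check\mu_k$, with $|\nu_k|/2\ge\H(\mu_k)-1/k$.
By (\ref{loc}) and the compactness of bounded families of subharmonic functions, we can assume that
$u_k\to u$ in ${\bf L}^1_{loc}$ and $\nu_k\rightharpoonup\nu$ on $\R^d$. Then $|\nu_k|\to|\nu|$ and $\Delta u+f(u)\ge\nu$.
In particular $\nu(\{0\})=0$. Let $\eta_r$ be a radial mollifier supported in $B_r$.
We have $u_k\le u_k*\eta_r+Cr^2$, and $u_k*\eta_r\to u*\eta_r$ locally uniformly. Hence $\nu\le(u*\eta_r+Cr^2)(\mu+\check\mu)$.
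Letting $r\to0$, we see that $(u,\nu)$ is admissible.
\endproof

We say that a bounded measure $\mu$ with finite cost is {\it $c$-pruned} if $\J_c(\lambda)\le\J_c(\mu)$ for all $\lambda\le\mu$.
By Lemma~\ref{l:comp}, among the measures lying below a given bounded measure there is one which maximizes $\J_c$. It is $c$-pruned.
Given an optimal plan for $\mu$ and a set of particles $B\subseteq\Theta$, we call $\mu_B$ the distribution of their endpoints.

\begin{lemma}\label{l:pr}
(i) If $\mu$ is $c$-pruned, then
\bel{pr}c\alpha\int_BZ_\theta\,d\theta~\le~\G(\mu_B)\quad\hbox{for all measurable }B,\qquad\qquad
Z_\theta~\le~\frac M{c\alpha}\quad\hbox{a.e.},\eeq
\bel{rad}R(\mu)~\le~\Big(\frac M{c\alpha^2}\Big)^\alpha\,\I(\mu)^{1-\alpha}.\eeq
(ii) Assume $\J_c(\mu)=P(c)$ and $0<c'<c$. Then there exist $c'$-pruned measures $\mu_n\le\mu$ such that
$\I(\mu_n)\to\I(\mu)$, $\H(\mu_n)\to\H(\mu)$, and $R(\mu_n)\to R(\mu)$. In particular, $\mu$ satisfies (\ref{rad}).
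\end{lemma}

{\bf Proof.} {\bf 1.} Removing the particles in $B$ lowers the harvest by at most $\G(\mu_B)\le M\meas(B)$.
Hence (\ref{pr}) follows from (\ref{first}). Together with (\ref{tail}), it gives (\ref{rad}).
\v
{\bf 2.} Let $\mu^n$ be the restriction of $\mu$ to $\{1/n<|x|<n\}$, and let $\mu_n$ maximize $\J_{c'}$ among measures below $\mu^n$. Then
$$0~\le~(c-c')\bigl(\I(\mu^n)-\I(\mu_n)\bigr)~\le~\J_c(\mu_n)-\J_c(\mu^n)~\le~P(c)-\J_c(\mu^n)~\to~0.$$
This proves the convergence of costs and harvests. By (\ref{first}) and (\ref{tail}), it also implies
$\int|x|^{1/\alpha}\,d(\mu^n-\mu_n)\to0$. Hence $R(\mu_n)\to R(\mu)$. The last statement follows by letting $c'\to c$.
\endproof

When $\beta<0$, a large number of copies of one root system can be connected at a bounded cost per copy.
This limits the payoff at $c=c_*$.

\begin{lemma}\label{l:copy}
Assume $\beta<0$. Let $\lambda$ be a bounded measure on $\R^d$ with $\I_p(\lambda)<+\infty$.

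(i) If $\lambda$ is supported within distance $R$ of $p$, then
\bel{copy1}\bigl(1-2e^{-\ve_0R}\bigr)\,\G(\lambda)~\le~c_*\bigl(\I_p(\lambda)+C|\lambda|^\alpha R\bigr).\eeq

(ii) If $|\lambda|\le n$, and $\lambda$ is concentrated on a union $E$ of $n$ closed unit cubes, then
\bel{copy2}\G(\lambda)-c_*\I_p(\lambda)~\le~C\,n^{1+\frac\beta{d+1}}.\eeq
\end{lemma}

{\bf Proof.} {\bf 1.} Fix $L>0$ and let $k$ be a large power of $2$. Take a cube of side $kL$ directly below the origin,
at distance $kL$ from $\partial\Omega$. Divide it into $k^d$ cubes $Q_i$ of side $L$, and choose points $p_i\in Q_i$.
Let $\lambda_i$ be the translate of $\lambda$ by $p_i-p$. For $k$ large, its support has distance at least $kL/2$ from $\partial\Omega$.
We irrigate the centers of the $Q_i$ by (\ref{dyad}), then the points $p_i$, and then the measures $\lambda_i$.
Since $\beta<0$, the first stage costs at most $C(k^d|\lambda|)^\alpha kL\cdot k^{-\beta}=Ck^d|\lambda|^\alpha L$. Therefore
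$$\H\Big(\sum_i\lambda_i\Big)~\le~P(c)+c\,k^d\bigl(\I_p(\lambda)+C|\lambda|^\alpha L\bigr)$$
for every $c>c_*$. Letting $k\to\infty$ and then $c\to c_*$, we obtain
\bel{copy3}\limsup_{k\to\infty}\,k^{-d}\,\H\Big(\sum_i\lambda_i\Big)~\le~c_*\bigl(\I_p(\lambda)+C|\lambda|^\alpha L\bigr).\eeq
The left hand side will be estimated by Lemma~\ref{l:glue}, using translates of an arbitrary admissible pair $(u,\nu)$ for $\lambda$.

For (i) take $L=4R$, let $p_i$ be the center of $Q_i$, and let $U_i$ be its interior.
Then $\delta_i\ge R$ on the support of $\lambda_i$, and (\ref{copy1}) follows.
\v
{\bf 2.} For (ii), choose the points $p_i\in Q_i$ independently and uniformly at random. Set $E_i\doteq E+p_i-p$.
Let $U_i$ consist of the points of $\Omega$ which are strictly closer to $E_i$ than to every other $E_j$. For $x\in E_i$ we have
$$e^{-\ve_0\delta_i(x)}~\le~e^{-\ve_0kL/2}+\sum_{j\ne i}e^{-\ve_0\dist(x,E_j)/2}.$$
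Given $p_i$, the expected value of the sum is at most
$$L^{-d}\int_{\R^d}e^{-\ve_0\dist(y,E)/2}\,dy~\le~CnL^{-d}.$$
Since $|\nu|\le Mn$, for a suitable choice of the points the left hand side of (\ref{copy3}) is at least $|\nu|-Cn^2L^{-d}$.
Hence $\G(\lambda)-c_*\I_p(\lambda)\le C(n^2L^{-d}+n^\alpha L)$. The choice $L=n^{(2-\alpha)/(d+1)}$ gives (\ref{copy2}).
\endproof

{\bf Proof of Theorem~\ref{t:1}.} {\bf 1.} In view of Lemma~\ref{l:up}, the first part reduces to showing that (\ref{range}) implies $c_*>0$.
Choose $s$ with $d-2<s<1/(1-\alpha)$. Let $\lambda$ be the natural measure on a self-similar Cantor set of dimension $s$.
In (\ref{dyad}) one has $n_j\le C2^{js}$, hence $\lambda$ has finite cost. Since $s>d-2$, the potential $\K*\lambda$ is bounded.
For small $\ve>0$ the pair $(M/2-\ve\K*\lambda,\ \ve\lambda)$ is admissible, so that $\G(\lambda)>0$.
Using (\ref{copy1}) with $R$ large, we conclude that $c_*>0$.
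\v
{\bf 2.} Let $c>c'>c_*$. Take a maximizing sequence of $c$-pruned measures $\mu_k$.
Since $\J_c(\mu_k)\ge0$, we have $(c-c')\I(\mu_k)\le P(c')<+\infty$. By (\ref{rad}), the supports are uniformly bounded as well.
Lemmas~\ref{l:comp} and \ref{l:eq} now provide an optimal solution of (OPR).
By Lemma~\ref{l:pr}(ii), every optimal measure has bounded support. The statement for $c<c_*$ follows from the definition of $c_*$.
\endproof

\begin{remark}{\rm
The existence theorem for roots in \cite[Section 4]{BPS} rests on lemmas which assume $\alpha>1-1/d$.
By Theorem~\ref{t:1}, this assumption can be relaxed to $\alpha\ge1-1/d$, but the conclusion fails for slightly smaller $\alpha$ and small $c$.}
\end{remark}

\section{The optimal size near the critical exponent}
\label{s:5}

In this section $\alpha$ varies in a small neighborhood of $\alpha_0=1-1/d$, and all constants are uniform in $\alpha$.
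We begin by defining the constant $\Lambda$ in (\ref{law}).

Divide the unit cube into $N^d$ equal cubes, and put a mass $N^{-d}$ at the center of each one.
Let $\omega_\alpha(N)$ be the cost of irrigating this measure from the center of the unit cube.
All positive fluxes in an optimal plan lie between $N^{-d}$ and $1$. Hence $\omega_\alpha(N)$ is continuous in $\alpha$. Define
\bel{Lam}\kappa~\doteq~\inf_{N\ge2}\frac{\omega_{\alpha_0}(N)}{\ln N}\,,\qquad
A~\doteq~\max_{0\le u\le M}u^{1-1/d}f(u)^{1/d},\qquad\Lambda~\doteq~\frac A\kappa\,.\eeq
The logarithm of $u^{1-1/d}f(u)^{1/d}$ has second derivative at most $-1/(2M^2)$. The maximum is thus attained at a unique point
$\bar u\in\,]0,M[\,$.

We check that $\kappa>0$. Take $\alpha=\alpha_0$ and $N$ large, center the cube at the origin, and keep only the atoms outside $B_{1/4}$.
Their total mass is at least $1/4$. A cube of side $r\ge1/N$ contains mass at most $(2r)^d$, hence $W(r)\ge1/8$.
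Lemmas~\ref{l:e} and \ref{l:sep} give $\omega_{\alpha_0}(N)\ge a\ln(N/8)$. On the other hand, iterating a plan $k$ times shows that
$\omega_{\alpha_0}(N^k)\le k\,\omega_{\alpha_0}(N)$ for every $N\geq 2$. Letting $k\to\infty$ we obtain $\kappa\ge a$.

Finally, set
$$L_\beta(R)~\doteq~\int_1^Rr^{\beta-1}dr~=~\begin{cases}(R^\beta-1)/\beta&\hbox{if }\beta\ne0,\\ \ln R&\hbox{if }\beta=0.\end{cases}$$

\begin{theorem}\label{t:2}
Let $d\ge2$ and let $f$ satisfy (A1). Then $c_*/|\beta|\to\Lambda$ as $\alpha\uparrow\alpha_0$.

Moreover, fix $0<\eta<1$, and let $(\alpha,c)\to(\alpha_0,0)$ along any sequence such that $c>0$ and $c+\Lambda\beta\ge\eta c$.
Then eventually $c>c_*$. For every choice of optimal solutions $(u,\mu)$ of (OPR), one has
\bel{main}c\,L_\beta\bigl(R(\mu)\bigr)~\to~\Lambda,\qquad\qquad\frac1{\H(u,\mu)}\int(u-\bar u)^2\,u\,d\mu~\to~0.\eeq
\end{theorem}

The first limit is the formula (\ref{law}). We start with a construction of efficient root systems.

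\begin{lemma}\label{l:con}
For every $\ve>0$ there exist $\beta_\ve,C_\ve>0$ such that the following holds. If $|\beta|\le\beta_\ve$ and $R\ge1$,
there is a measure $\mu$ on $\Omega_0$ with
$$\H(\mu)~\ge~\tfrac12f(\bar u)R^d,\qquad\qquad(\Lambda-\ve)\,\I(\mu)~\le~\bigl(L_\beta(R)+C_\ve\bigr)\,\H(\mu).$$
\end{lemma}

{\bf Proof.} {\bf 1.} Fix $0<\ve'<1/2$ and set $\rho\doteq f(\bar u)/\bar u$.
Let $\mu^h$ be $\rho h$ times the surface measure on the hyperplanes $x_1=(j+\frac12)h$, $j\in\Z$.
Let $z(x_1)$ be the periodic solution of $z''=(1-\ve')\bar u(\mu^h-\rho)$ with minimum zero. Then $z\le Ch^2$.
There is $h_0\le1$ such that, for $h\le h_0$, the function $u=\bar u+z$ satisfies $u\le M$ and $f(u)\ge(1-\ve')f(\bar u)$.
Hence $\Delta u+f(u)\ge(1-\ve')\bar u\mu^h$. Assume that $R/h$ is an integer, and
let $\mu$ be the restriction of $\mu^h$ to the cube $[0,R]^{d-1}\times[-R,0]$. The pair $(u,\,(1-\ve')\bar u(\mu+\check\mu))$ shows that
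\bel{con1}\H(\mu)~\ge~(1-\ve')f(\bar u)R^d.\eeq

{\bf 2.} Choose $N$ with $\omega_{\alpha_0}(N)<(\kappa+\ve')\ln N$, and write $R=hN^J$ with $h_0/N<h\le h_0$.
Move all the mass to the center of the cube. Then use rescaled copies of an optimal plan for $\omega_\alpha(N)$, through $J$ generations.
In each of the resulting cubes of side $h$, finish by (\ref{face}). Since $1+\alpha d=d+\beta$, this gives
$$\I(\mu)~\le~\rho^\alpha R^d\Big(CR^\beta+\omega_\alpha(N)\sum_{j=1}^J(hN^j)^\beta+Ch^\beta\Big).$$
The sum is at most $N^{|\beta|}(L_\beta(R)-L_\beta(h))/\ln N$, and $R^\beta=1+\beta L_\beta(R)$. For $|\beta|$ small we thus have
$\I(\mu)\le\rho^\alpha R^d\bigl((\kappa+2\ve')L_\beta(R)+C_{\ve'}\bigr)$.
As $\alpha\to\alpha_0$ one has $f(\bar u)/\rho^\alpha\to A$. The lemma follows by taking $\ve'$ small.
\endproof

The converse estimate will be proved with the weight
$$g(u)~\doteq~\exp\bigl\{(u-\bar u)^2/(8M^2)\bigr\}~\ge~1.$$
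For $\alpha\ge1/4$ the function $u^\alpha g(u)$ is nondecreasing on $[0,M]$. Set
$A_\alpha\doteq\max_ug(u)u^\alpha f(u)^{1-\alpha}$. The concavity bound following (\ref{Lam}) shows that $A_{\alpha_0}=A$.
Hence $A_\alpha\to A$ as $\alpha\to\alpha_0$.

\begin{lemma}\label{l:cube}
If $(u,\nu)$ is admissible for $\mu$, and $Q$ is a cube of side $r\ge1$, then
$$\int_Qg(u)\,d\nu~\le~\Big(A_\alpha+\frac Cr\Big)\,\mu(Q)^\alpha\,r^{1-\beta}.$$
\end{lemma}

{\bf Proof.} The function $\psi(u)\doteq(u^\alpha g(u))^{1/(1-\alpha)}$ is nondecreasing, so it has a convex primitive $\Psi$.
The mollifications $u_\delta=u*\eta_\delta$ satisfy $\Delta\Psi(u_\delta)\ge\psi(u_\delta)\cdot\bigl((\nu-f(u))*\eta_\delta\bigr)$.
Since every point is a Lebesgue point of $u$, dominated convergence yields
$\Delta\Psi(u)\ge\psi(u)(\nu-f(u))$.
Test this inequality with a cutoff function which equals $1$ on $Q$ and vanishes at distance $1$ from $Q$. This gives
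$$\int_Q\psi(u)\,d\nu~\le~A_\alpha^{1/(1-\alpha)}r^d+Cr^{d-1}.$$
On the other hand, $\int_Qu^{-1}d\nu\le\mu(Q)$. Since $g=u^{-\alpha}\psi^{1-\alpha}$, H\"older's inequality concludes the proof.
\endproof

\begin{lemma}\label{l:low}
For every $\ve>0$ there exist $\beta_\ve,C_\ve>0$ such that the following holds. Assume $|\beta|\le\beta_\ve$, $R\ge1$, and $\mu(B_R)=0$.
Then every admissible pair for $\mu$ satisfies
\bel{low}\bigl(L_\beta(R)-C_\ve\bigr)\int g(u)\,d\nu~\le~(\Lambda+\ve)\,\I(\mu).\eeq
\end{lemma}

{\bf Proof.} By monotone convergence we can assume that $\mu$ is bounded, with $I\doteq\I(\mu)<+\infty$.
We fix a large integer $N$, and then take $|\beta|$ small depending on $N$. The constants $C$ do not depend on $N$.
\v
{\bf 1.} Let $\lambda$ be a probability measure with masses $p_i$ at the $N^d$ points used to define $\omega_\alpha(N)$,
in the unit cube centered at the origin. We claim that there is an integer $B=B(N)\geq 1$ such that
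\bel{stab}\I(\lambda)~\ge~\kappa\ln N-1-B\Big(1-N^{\beta-1}\sum_ip_i^\alpha\Big).\eeq
The expression in parentheses is nonnegative, and vanishes only for equal masses. For $|\beta|$ small we have
$$\kappa\ln N-\tfrac12~\le~\omega_\alpha(N)~\le~\I(\lambda)+\sqrt d\,\sum_i|p_i-N^{-d}|^\alpha.$$
This proves (\ref{stab}) when all $p_i$ are close enough to $N^{-d}$. Otherwise, by compactness, the expression in parentheses
is bounded away from zero. For large $B$ the right hand side of (\ref{stab}) is then negative.
\v
{\bf 2.} By Lemma~\ref{l:e}, there exists $r_0\in[N,N^2]$ such that the scales $r_j\doteq N^jr_0$ satisfy
$\sum_{j\ge0}e(r_j)\le CI/\ln N$. Let $J$ be the largest integer with $2r_J\le R$.
We can assume $J>B$, because for bounded $R$ the estimate (\ref{low}) is trivial if $C_\ve$ is large.
Write $W_j\doteq W(r_j)$. By Lemma~\ref{l:sep}, $\sum_{j=0}^JW_j\le CI/\ln N$.
Hence there is an index $J'$ with
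\bel{Jp}J-B~<~J'~\le~J,\qquad\qquad B\,W_{J'}~\le~CI/\ln N.\eeq

{\bf 3.} For $1\le j\le J$, take an optimal plan from $\mu^{[r_j]}$ to $\mu^{[r_{j-1}]}$.
For a particle ending in $Q\in\Q_{r_j}$, keep only the arc after its last visit to $\partial Q$.
If there is no such visit, the particle starts at $x_Q$, and we keep its whole path.
The arcs associated with different cubes lie in disjoint open sets, apart from their initial points.
By (\ref{face}), these initial points can be irrigated from $x_Q$ at a cost $C\mu(Q)^\alpha r_j$. Therefore
$$\D\bigl(\mu^{[r_j]},\mu^{[r_{j-1}]}\bigr)+CW_j~\ge~\sum_{Q\in\Q_{r_j}}\I_{x_Q}\bigl(\mu^{[r_{j-1}]}|_Q\bigr)
~\ge~(\kappa\ln N-1)W_j-B\bigl(W_j-N^\beta W_{j-1}\bigr).$$
The second inequality is (\ref{stab}), rescaled to each cube. We sum over $1\le j\le J'$.
If $B|1-N^\beta|\le1$, the terms $B(W_j-N^\beta W_{j-1})$ add up to at most $BW_{J'}+\sum_{j<J'}W_j$.
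Using (\ref{sep}) and step {\bf 2}, we obtain
\bel{sumW}\kappa\ln N\sum_{j=1}^{J'}W_j~\le~\Big(1+\frac C{\ln N}\Big)I.\eeq

{\bf 4.} Lemma~\ref{l:cube} gives $r_j^\beta\int g(u)\,d\nu\le(A_\alpha+C/N)W_j$.
By (\ref{Jp}) we have $r_{J'}\ge R/S$, where $S\doteq2N^B$. Note the identity
\bel{Lid}L_\beta(sR)~=~s^\beta L_\beta(R)+L_\beta(s).\eeq
It yields
$$\ln N\sum_{j=1}^{J'}r_j^\beta~\ge~N^{-|\beta|}\bigl(L_\beta(R/S)-L_\beta(N^2)\bigr)~\ge~(NS)^{-|\beta|}\bigl(L_\beta(R)-C_N\bigr).$$
Inserting these bounds in (\ref{sumW}), we find
$$\bigl(L_\beta(R)-C_N\bigr)\int g(u)\,d\nu~\le~(NS)^{|\beta|}\,\frac{A_\alpha+C/N}\kappa\,\Big(1+\frac C{\ln N}\Big)I.$$
For $N$ large and $|\beta|$ small, this is (\ref{low}).
\endproof

{\bf Proof of Theorem~\ref{t:2}.} {\bf 1.} By (\ref{loc}) and Lemma~\ref{l:low}, whenever $L_\beta(R)>C_\ve$ every measure satisfies
\bel{HR}\H(\mu)~\le~CR^d+\frac{\Lambda+\ve}{L_\beta(R)-C_\ve}\,\I(\mu).\eeq
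If $\beta<0$, then $L_\beta(R)\to1/|\beta|$ as $R\to+\infty$. From Lemma~\ref{l:con} and (\ref{HR}) we deduce that, for $|\beta|$ small,
$$\frac{\Lambda-\ve}{|\beta|^{-1}+C_\ve}~\le~c_*~\le~\frac{\Lambda+\ve}{|\beta|^{-1}-C_\ve}\,.$$
This proves the first statement.
\v
{\bf 2.} Consider now a sequence $(\alpha,c)$ as in the theorem. From here on, constants may depend on $\eta$.
For $\Lambda/2\le t\le(1+\eta)\Lambda$, the assumption $c+\Lambda\beta\ge\eta c$ implies $c+t\beta\ge a(c+|\beta|)$.
We can thus define $R_t$ by
\bel{Rt}c\,L_\beta(R_t)~=~t,\qquad\hbox{so that}\qquad c\,R_t^\beta~=~c+t\beta~\ge~a(c+|\beta|).\eeq
Notice that $R_t\to+\infty$. If $s>0$ varies along the sequence, (\ref{Lid}) gives the implication
\bel{slow}(c+|\beta|)\ln s~\to~0\qquad\Longrightarrow\qquad c\,L_\beta(sR_t)~\to~t.\eeq
In particular, $R_t/R_{t'}\to+\infty$ when $t>t'$. Fix a small $\ve>0$. The estimates below hold far enough along the sequence.
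\v
{\bf 3.} Let $t=\Lambda+3\ve$. By (\ref{HR}), every measure satisfies
$$\H(\mu)~\le~CR_t^d+\frac{\Lambda+\ve}{\Lambda+2\ve}\,c\,\I(\mu).$$
Hence $c>c_*$. If $\mu$ is optimal, (\ref{pos}) gives $c\,\I(\mu)\le C_\ve R_t^d$. By (\ref{rad}) and (\ref{Rt}),
$$R(\mu)~\le~C_\ve\,\frac{R_t^{1-\beta}}c~\le~\frac{C_\ve}{c+|\beta|}\,R_t\,.$$
From (\ref{slow}) we conclude that $\limsup cL_\beta(R(\mu))\le\Lambda+3\ve$.
\v
{\bf 4.} Let $t=\Lambda-3\ve$. Lemma~\ref{l:con} with $R=R_t$ shows that $P(c)\ge a_\ve R_t^d$ for some $a_\ve>0$.
Every optimal measure therefore satisfies
\bel{big}a_\ve R_t^d~\le~\H(\mu)~\le~C(1+R(\mu))^d.\eeq
By (\ref{slow}), $\liminf cL_\beta(R(\mu))\ge\Lambda-3\ve$. This proves the first limit in (\ref{main}).
\v
{\bf 5.} Let $(u,\mu)$ be optimal. The even extension of $u$, together with $\nu=u\mu$, is admissible for $\mu$.
Set $R=R_{\Lambda-4\ve}$. By (\ref{loc}), (\ref{big}) and step {\bf 2}, we have $\nu(B_R)/|\nu|\to0$.
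Lemma~\ref{l:low} and (\ref{pos}) give
$$\int_{|x|\ge R}g(u)\,d\nu~\le~\frac{\Lambda+\ve}{\Lambda-5\ve}\,c\,\I(\mu)~\le~(1+C\ve)|\nu|.$$
Hence $\limsup|\nu|^{-1}\int(g(u)-1)\,d\nu\le C\ve$. Since $g(u)-1\ge(u-\bar u)^2/(8M^2)$, the second limit follows.
\endproof

\section{Blow-up of the size at the threshold}
\label{s:6}

In this section we fix an exponent
\bel{arange}1-\frac1{d-1}~<~\alpha~<~1-\frac1d\,.\eeq
Then $\beta<0$, and $c_*>0$ by Theorem~\ref{t:1}.

\begin{theorem}\label{t:3}
Assume (A1) and (\ref{arange}). Then $P(c_*)=+\infty$, so that (OPR) has an optimal solution if and only if $c>c_*$.
If $\delta\doteq c-c_*>0$ is sufficiently small, every optimal measure satisfies
\bel{blow}a\,\delta^{-\frac1{|\beta|}}~\le~R(\mu)~\le~C\,\delta^{-\frac{2-\alpha}{|\beta|}},\qquad\qquad
a\,\delta^{1-\frac d{|\beta|}}~\le~P(c)~\le~C\,\delta^{1-\frac{d+1}{|\beta|}}.\eeq
\end{theorem}

The main step is to show that a finite value of $P(c)$ keeps $c$ at a definite distance from the threshold.
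We cut an arbitrary root system into pieces, each of which earns at most $P(c)$. If the pieces are large enough, the pipes that were
connecting them cost more than all these earnings.

\begin{lemma}\label{l:cut}
If $c_*\le c\le c_*+1$ and $P\doteq P(c)<+\infty$, then $c-c_*\ge a\,(1+P)^{\beta/(d+\beta)}$.
\end{lemma}

{\bf Proof.} {\bf 1.} Let $w\ge1$ be a constant, to be chosen later. Take any measure $\mu_0$ with finite cost, and set
$t\doteq2+\I(\mu_0)$. Let $\mu$ be its restriction to $\{1\le|x|\le t\}$. By (\ref{loc}) and (\ref{tail}), $\mu$ is bounded and
$\H(\mu_0)\le\G(\mu)+C$. Fix an optimal plan for $\mu$, with flux $m$.

Let $\ell_0$ be the power of $2$ in $]t,2t]$. We consider the half-open dyadic cubes of side at most $\ell_0$ contained in
$[-\ell_0,\ell_0[^d$. Such a cube $Q$, of side $\ell$, will be called {\it heavy} if
$$\ell\,\mu(Q)^\alpha~>~w.$$
The number $n$ of heavy cubes is finite, and the ancestors of a heavy cube are heavy.
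The maximal cubes which are not heavy will be called {\it cells}. They form a partition of $[-\ell_0,\ell_0[^d$,
and their number is $n'\le2^d(n+1)$.

If a particle ends in the cell $S$, its {\it final arc} is the part of its path after the last visit to $\partial S$.
Such a visit exists, because the origin is not interior to $S$. Let $m'\le m$ be the flux of the final arcs.
It vanishes outside the interiors of the cells, and $m'\le\mu(S)$ on $S$. Set $E_S\doteq\int_S(m')^\alpha\dH$.
\v
{\bf 2.} We estimate the harvest in a cell $S$ of side $\ell$. Given an integer $k\geq 1$, divide each face of $S$ into $k^{d-1}$ patches of side $\ell/k$.
Group the particles ending in $S$ according to the patch where their final arc begins. This splits $\mu|_S$ into
$2dk^{d-1}$ measures $\lambda_i$. Let $p_i$ be the center of the $i$-th patch, moved by a distance $\ell/k$ along the outer normal.

By the single path property, final arcs with different initial points are disjoint. Hence, by (\ref{face}),
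$$\sum_i\I_{p_i}(\lambda_i)~\le~E_S+C\,\frac\ell k\sum_i|\lambda_i|^\alpha~\le~E_S+Ck^{-\gamma}w,\qquad\quad
\gamma\doteq1-(1-\alpha)(d-1)>0.$$
A rigid motion maps $p_i$ to the origin and $S$ into $\{x_d\le-\ell/k\}$. The image of $\lambda_i$ has payoff at most $P$.
Lemma~\ref{l:glue}, with the single open set $\Omega$, gives
$$\bigl(1-2e^{-\ve_0\ell/k}\bigr)\,\G(\lambda_i)~\le~P+c\,\I_{p_i}(\lambda_i).$$
By (\ref{loc}) we have $e^{-\ve_0\ell/k}\G(\lambda_i)\le Ck^d$. Summing over $i$, we obtain
\bel{cell}\G(\mu|_S)~\le~c\,E_S+Ck^{-\gamma}w+Ck^{2d}(1+P).\eeq

{\bf 3.} In the next two steps we prove that
\bel{save}\int\bigl(m^\alpha-(m')^\alpha\bigr)\dH~\ge~a\,w\,n'-Cw\ln t.\eeq
Fix a power of two $b\ge4\cdot3^d$. For a cube $Q$ of side $\ell$, let $3Q$ be the concentric cube of side $3\ell$.
A heavy cube $Q$ is {\it good} if the closure of $3Q$ does not contain the origin, and $3Q$ contains fewer than $2\cdot3^d$
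heavy cubes of side $\ell/b$.

Since $\mu(B_1)=0$, at most $C\ln t$ heavy cubes violate the first condition.
A cube of side $\ell/b$ lies in $3Q$ for at most $3^d$ cubes $Q$ of side $\ell$. Hence at most $n/2$ heavy cubes violate the second condition.
There are thus at least $n/2-C\ln t$ good cubes.

Let $Q$ be good, of side $\ell$, and set $y_\ell\doteq(w/\ell)^{1/\alpha}<\mu(Q)$.
Choose a set of particles ending in $Q$, of measure $y_\ell$, and call $n_Q$ its flux.
Let $G_Q$ be the shell $\{0<\dist_\infty(x,Q)<\ell\}$, with the heavy cubes of side $\ell/b$ removed.
Here $\dist_\infty$ is the distance in the maximum norm.
Along each of the chosen paths, the 1-Lipschitz function $\dist_\infty(\cdot,Q)$ takes all values in $]0,\ell[\,$.
The values taken on the removed cubes form a set of measure at most $\ell/2$.
Each path therefore has length at least $\ell/2$ inside $G_Q$, and
\bel{shell}\int_{G_Q}y_\ell^{\alpha-1}\,n_Q\dH~\ge~y_\ell^\alpha\,\frac\ell2~=~\frac w2\,.\eeq

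{\bf 4.} The final arcs of the chosen particles lie in $Q$. Hence $n_Q\le\min\{y_\ell,\,m-m'\}$ on $G_Q$.
Moreover, any cell which meets $G_Q$ has side at least $\ell/b$. Since cells are not heavy, $m'\le b^{1/\alpha}y_\ell$ on $G_Q$.

Fix a point with $m>0$. It lies in at most $3^d$ sets $G_Q$ for each side length. At this point, the sum of the integrands in (\ref{shell})
is thus at most
$$3^d\sum_{\ell\,:\ b^{1/\alpha}y_\ell\ge m'}y_\ell^{\alpha-1}\min\{y_\ell,\,m-m'\}.$$
The numbers $y_\ell$ form a geometric progression. If $m'\ge m/2$, we bound the minimum by $m-m'$, and the sum by $C(m')^{\alpha-1}(m-m')$.
If $m'<m/2$, the sum over all $\ell$ is at most $C(m-m')^\alpha$. In both cases we obtain the bound
$$Cm^{\alpha-1}(m-m')~\le~C\bigl(m^\alpha-(m')^\alpha\bigr).$$
Summing (\ref{shell}) over all good cubes now gives (\ref{save}).
\v
{\bf 5.} Set $\Sigma\doteq\sum_S\G(\mu|_S)\ge\G(\mu)$. Since $c\ge c_*>0$, from (\ref{cell}) and (\ref{save}) it follows that
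$$\Sigma~\le~ct-n'\Big(aw-Ck^{-\gamma}w-Ck^{2d}(1+P)\Big)+Cw\ln t.$$
First choose $k$ large, and then $w=C_1(1+P)$ with $C_1$ large, so that the expression in large parentheses is at least $aw/2$.
Both $k$ and $C_1$ depend only on $d,\alpha,f$.

A cell of side $\ell$ satisfies $\min\{\mu(S),\ell^d\}^{\alpha+1/d}\le\ell\mu(S)^\alpha\le w$.
By (\ref{loc}), this implies $\Sigma\le Cn'w^{d/(d+\beta)}$. Eliminating $n'$, we find
$$\bigl(1+a\,w^{\beta/(d+\beta)}\bigr)\,\Sigma~\le~ct+Cw\ln t.$$
Recall that $\H(\mu_0)\le\Sigma+C$ and $t=2+\I(\mu_0)$, where $\mu_0$ is arbitrary. Therefore $P(c')<+\infty$ for every
$c'>c/(1+aw^{\beta/(d+\beta)})$. Hence $c\ge c_*(1+aw^{\beta/(d+\beta)})$, proving the lemma.
\endproof

For the opposite estimates we apply Lemma~\ref{l:copy}. Some care is needed, because a large amount of mass may
be located where transportation is almost free.

\begin{lemma}\label{l:size}
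Let $\mu$ be $c_*$-pruned, and write $I=\I(\mu)$, $R=R(\mu)$. Then
\bel{size}\H(\mu)-c_*I~\le~C\min\Big\{(1+R)^{d+\beta},\ (1+I)^{1+\frac\beta{d+1}}\Big\},\qquad R~\le~C(1+I)^{\frac{2-\alpha}{d+1}}.\eeq
\end{lemma}

{\bf Proof.} {\bf 1.} Fix an optimal plan. For $z>0$, define
$$\Theta_z\doteq\{\theta\,;~Z_\theta\le z\},\qquad\qquad F(z)~\doteq~\int_\Theta\min\{Z_\theta,z\}\,d\theta~=~\int_{\{Z\le z\}}m^\alpha\dH~\le~I.$$
Let $\Gamma_z$ consist of the origin and of the points where $Z\le z$ and $m^{\alpha-1}\le z$.
Both functions are nondecreasing along paths, hence $\Gamma_z$ is connected. Its length is at most $z^qF(z)$, where $q\doteq\alpha/(1-\alpha)$.
If $\theta\in\Theta_z$ and $T(\theta)>1$, then $\chi(\theta,T(\theta)-1)\in\Gamma_z$.
All particles in $\Theta_z$ thus end within unit distance of $\Gamma_z$. Consequently,
\bel{cover}\mu_{\Theta_z}\hbox{ is concentrated on at most }C\bigl(1+z^qF(z)\bigr)\hbox{ unit cubes}.\eeq
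By (\ref{pr}) and (\ref{loc}), for a.e.~$z$ we obtain
$$F(z)-zF'(z)~=~\int_{\Theta_z}Z_\theta\,d\theta~\le~C\,\G(\mu_{\Theta_z})~\le~C\bigl(1+z^qF(z)\bigr).$$
The function $y(z)=F(z)/z$ therefore satisfies $-y'\le Cz^{-2}+Cz^{q-1}y$ and $y(1)\le I$.
Since $q>0$, Gronwall's lemma gives $y(z)\le C(I+1/z)$ for $z\le1$. Taking $z_0\doteq1/(1+I)$, we conclude that
\bel{z0}F(z_0)\le C,\qquad\G(\mu_{\Theta_{z_0}})\le C,\qquad\meas(\Theta\setminus\Theta_{z_0})\le\bar m\doteq C(1+I).\eeq

{\bf 2.} Let $\lambda\doteq\mu-\mu_{\Theta_{z_0}}$. Then $\H(\mu)-c_*I\le C+\G(\lambda)-c_*\I(\lambda)$.
Since $c_*I\le\H(\mu)\le C(1+R)^d$, we have $|\lambda|\le C(1+I)\le C(1+R)^d$.
By (\ref{cover}) with $z=M/(c_*\alpha)$, the measure $\lambda$ is concentrated on $C(1+I)$ unit cubes.
The first estimate in (\ref{size}) now follows from (\ref{copy1}), with radius $1+R$, and from (\ref{copy2}).
\v
{\bf 3.} We claim that, at every point with positive flux,
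\bel{Zb}Z(x)~\le~C\,m(x)^{\beta/(d+1)}.\eeq
If $m(x)<1$, this follows from (\ref{pr}). Assume $m(x)\ge1$. Let $\lambda_x$ be the measure irrigated by the particles
which visit $x$, and let $E_x$ be the cost of their arcs beyond $x$. No other particles use these arcs.
Removing $\lambda_x$ thus saves at least $E_x+\alpha m(x)Z(x)$. Since $\mu$ is pruned,
\bel{sub}c_*\bigl(E_x+\alpha\,m(x)Z(x)\bigr)~\le~\G(\lambda_x)~\le~Mm(x).\eeq
Consider the connected set formed by $x$ and by the points beyond $x$ where $m^{\alpha-1}\le M/(c_*\alpha)$.
Its length is at most $CE_x\le Cm(x)$. As in step {\bf 1}, $\lambda_x$ is concentrated within unit distance of this set, hence on $Cm(x)$ unit cubes.
By (\ref{copy2}), $\G(\lambda_x)-c_*E_x\le Cm(x)^{1+\beta/(d+1)}$. Together with (\ref{sub}), this proves (\ref{Zb}).
\v
{\bf 4.} Along a given path, let $\ell_j$ be the length of the portion where $2^j\le m<2^{j+1}$, $j\in\Z$.
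On this portion $Z$ increases by at least $2^{(j+1)(\alpha-1)}\ell_j$. By (\ref{Zb}),
$$\ell_j~\le~C\,2^{j(1-\alpha+\frac\beta{d+1})}~=~C\,2^{j\frac{2-\alpha}{d+1}}.$$
Hence the portion where $m\le\bar m$ has length at most $C(1+I)^{(2-\alpha)/(d+1)}$.
By (\ref{z0}), a point where $m>\bar m$ satisfies $Z\le z_0$. The set of such points has length at most $F(z_0)\bar m^{-\alpha}\le C$.
This proves the second estimate in (\ref{size}).
\endproof

{\bf Proof of Theorem~\ref{t:3}.} Lemma~\ref{l:cut} rules out $P(c_*)<+\infty$. For small $\delta>0$ it gives
$P(c)\ge a\,\delta^{-(d+\beta)/|\beta|}$, which is the lower bound on $P(c)$ in (\ref{blow}).

Let $\mu$ be optimal for $c=c_*+\delta$. By Lemma~\ref{l:pr}(ii) with $c'=c_*$, the estimates (\ref{size}) hold for $\mu$. Moreover,
$$\H(\mu)-c_*I~=~P(c)+\delta I.$$
From $P(c)\le C(1+R)^{d+\beta}$ we obtain the lower bound on $R$.
From $\delta I\le C(1+I)^{1+\beta/(d+1)}$ we obtain $I\le C\delta^{-(d+1)/|\beta|}$.
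Inserting this in (\ref{size}) gives the two upper bounds.
\endproof

\section{Dependence on the diffusion coefficient}
\label{s:7}

Consider (OPR) with the equation in (\ref{pde}) replaced by
\bel{sig}\sigma\Delta u+f(u)-u\mu~=~0,\qquad\qquad\sigma>0.\eeq
It was noticed in \cite{BPS} that, for $\beta>0$, the upper bound on the optimal size does not involve $\sigma$.
For $\beta\le0$, diffusion sets the length scale and can even decide whether the size is finite.

\begin{corollary}
Let $f$ satisfy (A1), and let $\mu$ denote an optimal measure for the problem with equation (\ref{sig}).
\begin{itemize}
\item[(i)] If $\alpha>\alpha_0$ and $c\sigma^{\beta/2}$ is sufficiently small, then $a\,c^{-1/\beta}\le R(\mu)\le C\,c^{-1/\beta}$.
\item[(ii)] If $\alpha=\alpha_0$, optimal measures exist for all $c,\sigma>0$. As $c\to0$, uniformly in $\sigma$,
$$R(\mu)~=~\sqrt\sigma\,\exp\Big\{\frac{\Lambda+o(1)}c\Big\}.$$
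\item[(iii)] If $\alpha^*<\alpha<\alpha_0$, an optimal measure exists if and only if $\sigma<\sigma_*\doteq(c/c_*)^{2/|\beta|}$.
Moreover, $R(\mu)\to+\infty$ as $\sigma\uparrow\sigma_*$.
\end{itemize}
\end{corollary}

{\bf Proof.} We use the rescaling in \cite[Section 5]{BPS}. Dividing lengths by $\sqrt\sigma$ and masses by $\sigma^{d/2}$ transforms the problem into
(OPR), with $c$ replaced by $c\sigma^{\beta/2}$. Statements (ii) and (iii) then follow from Theorems~\ref{t:1}, \ref{t:2} and \ref{t:3}.

In (i) we can assume $\sigma=1$. The upper bound is proved in \cite[Section 5]{BPS}.
By (\ref{dyad}), the measure in (\ref{con1}) has cost at most $CR^{d+\beta}$. Taking for $R$ a small multiple of $c^{-1/\beta}$,
we find $P(c)\ge a\,c^{-d/\beta}$. Since $P(c)\le C(1+R(\mu))^d$, the lower bound follows.
\endproof

\begin{remark}{\rm
Take $d=3$, Murray's exponent $\alpha=2/3$, and the logistic source $f(u)=u(1-u)$. Then $\bar u=3/4$ and $A=3\cdot4^{-4/3}$.
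By Theorem~\ref{t:2}, a large optimal root system collects almost all of its harvest at places where the nutrient density
is close to $3/4$. This is higher than the density $1/2$ which maximizes the production per unit volume.}
\end{remark}

\begin{remark}{\rm
Three questions are not settled here. We do not know the numerical value of $\kappa$.
The two exponents for $R(\mu)$ in (\ref{blow}) differ by the factor $2-\alpha$, and we do not know whether either one is sharp.
Finally, for $d\ge3$ and $\alpha\le\alpha^*$ the estimate (\ref{face}) fails, and our argument does not decide whether the size blows up
at a positive threshold.}
\end{remark}

\end{document}
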